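# Least-false Cox coefficients without empirical processes: an elementary proof of consistency and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akhmedov (2026) shows that, on a finite horizon and under regularity conditions, a Cox fit to a covariate contaminated by follow-up time is consistent for a least-false coefficient and asymptotically normal around it. We derive both conclusions from one algebraic identity and one moment estimate. The only limit theorems used are the law of large numbers and the central limit theorem for i.i.d. real variables. The proof allows ties and arbitrary dependence among exit time, event indicator and a scalar covariate. It assumes positive at-risk probability at the horizon and a finite population score with a simple zero inside the covariate's exponential-moment domain. For normality, the only further assumption is that the asymptotic variance is finite. In the Gaussian competing-exponential benchmark, we also obtain the exact variance by a short calculation and prove the full-horizon central limit theorem, previously stated under unproved tail conditions.

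## 1. Introduction

Age at exit and average age during follow-up are both of the form

$$W=A+\gamma U,$$

where $A$ is known at entry and $U$ is the time of failure or censoring. If $W$ is fitted as a baseline covariate, the usual counting-process analysis of the Cox estimator does not apply, because $W$ depends on the future.

Akhmedov (2026) shows that the estimator nevertheless converges to a least-false value $\theta^\dagger$ (Theorem 3.11 there) and satisfies

$$\sqrt n(\hat\theta_n-\theta^\dagger)=\frac1{J\sqrt n}\sum_{i=1}^n\varphi(\mathcal O_i)+o_p(1)\ \Rightarrow\ N(0,K/J^2)$$

with an explicit function $\varphi$ (Theorem 6.1 there). We take this limit theorem, consistency included, as that paper's main theorem, since it connects the population formulas to the fitted coefficient. Our purpose is to prove it more simply.

### Motivation and related work

The form of the result is classical. Struthers and Kalbfleisch (1986) identified the least-false limit, and Reid and Crépeau (1985) computed the influence function. Normal limits outside the model were obtained by Lin and Wei (1989), Hjort (1992) and Sasieni (1993).

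The closest argument to ours is that of Lin and Wei. They linearise the risk-set ratio and control the error through uniform convergence of the risk-set averages and weak convergence of processes indexed by time. We keep their linear term and treat the error differently. Akhmedov proves consistency with Vapnik–Chervonenkis classes, Glivenko–Cantelli theorems and the argmax theorem. Normality then comes from a separate expansion of a functional of the empirical measure, under an additional condition (C4).

Several of our ingredients also have precedents. Concavity was used to simplify Cox asymptotics by Andersen and Gill (1982) and Hjort and Pollard (1993), who obtain the limit law of the score under the model from counting-process martingales. Bailey (1983) represents the score through independent observations, and Gu (1992) uses $U$-statistic approximations, both under the model. Our moment estimate combines Hoeffding's (1948) projection with the inequality of von Bahr and Esseen (1965). Using moments below two for a degenerate remainder is a known device for $U$-statistics (Koroljuk and Borovskich 1994).

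### The gap

Process arguments approximate the risk-set averages at all times simultaneously. The score needs less, because it only averages their errors over the event times. Once a subject is fixed, the other subjects' contribution to its risk set is an ordinary sum of independent variables. This suggests two questions.

1. Can a moment bound for such sums replace all the process theory?
2. Can it do so without assuming more than the statement of the theorem requires?

### Contributions

**One estimate for both limits.** On a finite horizon, Proposition 3.2 shows that the score equals an i.i.d. average up to $O_p(n^{1-r})$ whenever a weighted moment of order $r\in(1,2]$ is finite. Any $r>1$ gives consistency, and any $r>3/2$ makes the remainder negligible for normality.

**No extra regularity condition.** Under hypotheses (H1) and (H2) of Section 2, which follow from Akhmedov's, some $r>1$ is always available. If $K<\infty$, some $r>3/2$ is available. Since a limit $N(0,K/J^2)$ presupposes $K<\infty$, the theorem is recovered at full strength without (C4).

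**The Gaussian benchmark.** Suppose that $A$ is Gaussian, the failure and censoring times are exponential, and all three are independent. We rederive Akhmedov's exact $J$ and $K$ in a form where the uncensored inequality $K>J$ follows by completing a square. In this benchmark the same moment estimate removes the horizon.

### Organisation

Section 2 gives the notation and hypotheses. Sections 3 and 4 contain the whole proof of the main theorem. Section 5 treats the benchmark, and Section 6 discusses scope.

## 2. The model

Let $\mathcal O_i=(U_i,\Delta_i,W_i)$ be i.i.d. copies of $\mathcal O=(U,\Delta,W)\in[0,\infty)\times\{0,1\}\times\mathbb R$, and let $\mathbb P_n$ denote the sample average. For a horizon $\tau$, put

$$D=\Delta\mathbf 1\{U\le\tau\},\qquad F(\mathrm dt)=\mathbb P(U\in\mathrm dt,\ D=1),\qquad F_n=\frac1n\sum_iD_i\,\delta_{U_i}.$$

Both measures are carried by $[0,\tau]$ and have mass at most one. We write $F(u)=F([0,u])$. Define

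$$\mathbb S_n^{(k)}(\theta,t)=\mathbb P_n\big[\mathbf 1\{U\ge t\}W^ke^{\theta W}\big],\qquad s^{(k)}(\theta,t)=\mathbb E\,\mathbb S_n^{(k)}(\theta,t).$$

With Breslow's rule for ties, the Cox criterion and its population version are

$$\mathbb M_n(\theta)=\theta\,\mathbb P_n(DW)-\int\log\mathbb S_n^{(0)}(\theta,t)\,F_n(\mathrm dt),$$

$$\mathbb M(\theta)=\theta\,\mathbb E(DW)-\int\log s^{(0)}(\theta,t)\,F(\mathrm dt).$$

The first is defined on $\mathbb R$. The second is considered on the open interval

$$\Theta_{\max}=\operatorname{int}\{\theta:\mathbb E[(1+W^2)e^{\theta W}]<\infty\}.$$

The scores are $\Psi_n=\mathbb M_n'$ and $\Psi=\mathbb M'$. The estimator $\hat\theta_n$ is the maximiser of $\mathbb M_n$ over $\mathbb R$ when there is exactly one, and is zero otherwise.

Let $\mu_\theta(t)$ and $v_\theta(t)$ be the mean and variance of $W$ in the *tilted risk set*, that is, under the law proportional to $\mathbf 1\{U\ge t\}e^{\theta W}\mathrm d\mathbb P$. Our hypotheses are:

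- **(H1)** $\tau<\infty$, $\ \mathbb P(U\ge\tau)>0$ and $\mathbb E(D|W|)<\infty$.
- **(H2)** $\Psi$ has a zero $\theta^\dagger\in\Theta_{\max}$, and $J=\int v_{\theta^\dagger}\,\mathrm dF>0$.

Akhmedov's model satisfies (H1), because there $D|W|\le|A|+|\gamma|\tau$ and $A$ has finite variance. Hypothesis (H2) is contained in that paper's conditions (C1) and (C3).

We record two standard facts. First, if $\theta\in[\theta_-,\theta_+]\subset\Theta_{\max}$ and $t\le\tau$, the tilted mean of $|W|^k$ is at most

$$\frac{\mathbb E\big[|W|^k(e^{\theta_-W}+e^{\theta_+W})\big]}{\mathbb E\big[\mathbf 1\{U\ge\tau\}\min(e^{\theta_-W},e^{\theta_+W})\big]}.\tag{1}$$

This is finite for every $k$, because $\Theta_{\max}$ is open. We may therefore differentiate under the integral:

$$\Psi(\theta)=\mathbb E\big[D\{W-\mu_\theta(U)\}\big],\qquad \Psi'(\theta)=-\int v_\theta\,\mathrm dF.$$

The same bound and formulas hold for the empirical law.

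Second, a tilted variance vanishes exactly when $W$ is almost surely constant on the risk set, and this does not depend on $\theta$. Hence *each of $\Psi$ and $\Psi_n$ is either constant or strictly decreasing*. Under (H2), $\Psi$ is strictly decreasing and $\theta^\dagger$ is its only zero.

## 3. Score linearisation and consistency

### 3.1 The remainder identity

Fix $\theta\in\Theta_{\max}$. For $t\le\tau$ define

$$g_t(\mathcal O)=\frac{\mathbf 1\{U\ge t\}e^{\theta W}}{s^{(0)}(\theta,t)},\qquad h_t(\mathcal O)=g_t(\mathcal O)\{W-\mu_\theta(t)\},$$

so that $\mathbb Eg_t=1$ and $\mathbb Eh_t=0$. The function in Akhmedov's equation (18) is

$$\varphi_\theta(\mathcal O)=D\{W-\mu_\theta(U)\}-\int h_t(\mathcal O)\,F(\mathrm dt).\tag{2}$$

It is integrable by (1), and $\mathbb E\varphi_\theta=\Psi(\theta)$.

A bar denotes a sample average, as in $\bar g_t=\mathbb P_ng_t$. The empirical tilted mean at an event time $t$ is $\mu_\theta(t)+\bar h_t/\bar g_t$. Thus

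$$\Psi_n(\theta)=\mathbb P_n\big[D\{W-\mu_\theta(U)\}\big]-\int\frac{\bar h_t}{\bar g_t}\,F_n(\mathrm dt).$$

Subtracting this from the sample average of (2) gives the exact identity

$$\mathbb P_n\varphi_\theta-\Psi_n(\theta)=\int\bar h_t\,(F_n-F)(\mathrm dt)+\int\frac{\bar h_t(1-\bar g_t)}{\bar g_t}\,F_n(\mathrm dt).\tag{3}$$

Each term on the right contains a product of two centred averages.

### 3.2 One moment estimate

For $1<r\le2$ and martingale differences $\xi_j\in L^r$, the von Bahr–Esseen inequality states that

$$\mathbb E\Big|\sum_j\xi_j\Big|^r\le2\sum_j\mathbb E|\xi_j|^r.\tag{4}$$

We recall the proof. The function $f(x)=|x|^r$ satisfies $|f'(x+y)-f'(x)|\le2r|y|^{r-1}$, so $f(x+y)\le f(x)+f'(x)y+2|y|^r$. Take $x$ to be a partial sum and $y$ the next difference. The middle term has mean zero, and induction gives (4).

**Lemma 3.1 (Averaging over event times).** Let $1<r\le2$. Let $k_t(\mathcal O)$ be jointly measurable, with $\mathbb Ek_t=0$ for $t\le\tau$, and suppose that

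$$V=\int\mathbb E|k_t|^r\,F(\mathrm dt)+\big\{\mathbb E|Dk_U(\mathcal O)|\big\}^r<\infty.$$

Then

$$\int|\bar k_t|^r\,F_n(\mathrm dt)=O_p(Vn^{1-r}),\qquad\int\bar k_t\,(F_n-F)(\mathrm dt)=O_p(V^{1/r}n^{2/r-2}).$$

The implied constants are universal, so $k$ and $\tau$ may depend on $n$.

*Proof.* Put $k_{ij}=D_ik_{U_i}(\mathcal O_j)$. Then $\mathbb E|k_{ij}|^r\le V$ for $i\ne j$, and $\mathbb E|k_{ii}|\le V^{1/r}$. The first integral equals

$$n^{-1-r}\sum_i\Big|\sum_jk_{ij}\Big|^r\le2n^{-1-r}\Big\{\sum_i\Big|\sum_{j\ne i}k_{ij}\Big|^r+\Big(\sum_i|k_{ii}|\Big)^r\Big\}.$$

Given $\mathcal O_i$, the $k_{ij}$ with $j\ne i$ are independent and centred. By (4), the first term in braces has mean at most $2n^2V$. Also $\sum_i|k_{ii}|$ has mean at most $nV^{1/r}$. By Markov's inequality, the expression in braces is $O_p(n^2V)$.

The second integral equals $n^{-2}\sum_{i,j}\ell_{ij}$, where

$$\ell_{ij}=k_{ij}-\int k_t(\mathcal O_j)\,F(\mathrm dt).$$

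For $i\ne j$, the variable $\ell_{ij}$ is centred given either $\mathcal O_i$ or $\mathcal O_j$, and $\mathbb E|\ell_{ij}|^r\le4V$. Hence the sums $\xi_j=\sum_{i<j}\ell_{ij}$ are martingale differences. Given $\mathcal O_j$, each $\xi_j$ is itself a sum of independent centred terms. Applying (4) twice gives

$$\mathbb E\Big|\sum_j\sum_{i<j}\ell_{ij}\Big|^r\le8n^2V.$$

The terms with $i>j$ obey the same bound, and $\mathbb E\sum_i|\ell_{ii}|\le2nV^{1/r}$. Markov's inequality gives $\sum_{i,j}\ell_{ij}=O_p(V^{1/r}n^{2/r})$. ∎

To apply the lemma, put

$$Z=(1+|W|)e^{\theta W}.$$

For $q\in(1,2]$ close enough to one we have $q\theta\in\Theta_{\max}$. Since $Z^q\le2(1+W^2)e^{q\theta W}$,

$$\mathbb EZ^q<\infty\quad\text{for some }q\in(1,2].\tag{5}$$

**Proposition 3.2 (Linearisation of the score).** Assume (H1), and let $\theta\in\Theta_{\max}$ and $1<r\le2$. If $\mathbb E[Z^rF(U)]<\infty$, then

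$$\Psi_n(\theta)=\mathbb P_n\varphi_\theta+O_p(n^{1-r}).$$

*Proof.* On $[0,\tau]$, the function $\mu_\theta$ is bounded and $s^{(0)}(\theta,t)\ge s^{(0)}(\theta,\tau)>0$. Hence, for a constant $C$,

$$g_t+|h_t|\le CZ\,\mathbf 1\{U\ge t\}.$$

Because $\int\mathbf 1\{U\ge t\}F(\mathrm dt)=F(U)$, Lemma 3.1 applies to $k_t=h_t$ and to $k_t=1-g_t$. The first term of (3) is therefore $O_p(n^{2/r-2})$, and $2/r-2\le1-r$.

For the second term, the bound above and the nesting of the risk sets give, for all $t\le\tau$,

$$\bar g_t+|\bar h_t|\le C\,\mathbb P_nZ=O_p(1),\qquad\frac1{\bar g_t}\le\frac{s^{(0)}(\theta,0)}{\mathbb S_n^{(0)}(\theta,\tau)}=O_p(1).\tag{6}$$

Consequently, with an $O_p(1)$ factor that does not depend on $t$,

$$\frac{|\bar h_t(1-\bar g_t)|}{\bar g_t}\le\frac{\bar h_t^2+(1-\bar g_t)^2}{\bar g_t}\le O_p(1)\big\{|\bar h_t|^r+|1-\bar g_t|^r\big\}.$$

By Lemma 3.1, the integral against $F_n$ is $O_p(n^{1-r})$. ∎

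### 3.3 Consistency on a finite horizon

**Theorem 3.3 (Consistency).** Assume (H1) and (H2).

1. Let $\theta_-<\theta^\dagger<\theta_+$ lie in $\Theta_{\max}$. Then $\mathbb P\{\Psi_n(\theta_-)>0>\Psi_n(\theta_+)\}\to1$. On this event $\mathbb M_n$ has a unique maximiser over $\mathbb R$, which lies in $(\theta_-,\theta_+)$. In particular $\hat\theta_n\xrightarrow{p}\theta^\dagger$.
2. For every compact $\Theta\subset\Theta_{\max}$, we have $\sup_\Theta|\mathbb M_n-\mathbb M|\xrightarrow{p}0$. If $\theta^\dagger\in\operatorname{int}\Theta$, then with probability tending to one $\hat\theta_n$ is also the only maximiser over $\Theta$.

*Proof.* By (5), Proposition 3.2 applies at every $\theta\in\Theta_{\max}$ with $r=q$. The law of large numbers then gives

$$\Psi_n(\theta)\xrightarrow{p}\Psi(\theta).\tag{7}$$

Since $\Psi(\theta_-)>0>\Psi(\theta_+)$, the stated event has probability tending to one. On it $\Psi_n$ is not constant, so it is strictly decreasing, with its zero in $(\theta_-,\theta_+)$. This proves part 1 and the last assertion of part 2.

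For the criterion, write

$$\mathbb M_n(\theta)=\mathbb P_n\big[D\{\theta W-\log s^{(0)}(\theta,U)\}\big]-\int\log\bar g_t\,F_n(\mathrm dt).$$

The first term tends to $\mathbb M(\theta)$. By (6), $|\log\bar g_t|\le O_p(1)|1-\bar g_t|$, so the second is $o_p(1)$ by Hölder's inequality and Lemma 3.1. On an interval $[\theta_-,\theta_+]\subset\Theta_{\max}$ containing $\Theta$, the function $\mathbb M_n$ has Lipschitz constant at most $|\Psi_n(\theta_-)|+|\Psi_n(\theta_+)|=O_p(1)$. Since $\mathbb M$ is continuous, convergence on finite grids gives uniform convergence. ∎

## 4. Inference for the least-false target

In this section $\theta=\theta^\dagger$, $\varphi=\varphi_{\theta^\dagger}$ and $K=\mathbb E\varphi^2$. If $\mathbb EZ^2<\infty$, Proposition 3.2 applies with $r=2$ and the next lemma can be skipped. The lemma shows that $K<\infty$ is already enough.

**Lemma 4.1 (The variance supplies the moment).** Assume (H1), (H2) and $K<\infty$. Then $\mathbb E[Z^rF(U)]<\infty$ for some $r\in(3/2,2]$.

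*Proof.* Let $\mu^*=\sup_{t\le\tau}|\mu_\theta(t)|$ and

$$G=\{\theta W\ge0,\ |W|\ge2\mu^*+1\}.$$

Off $G$ the variable $Z$ is bounded. On $G$, every difference $W-\mu_\theta(t)$ has the sign of $W$ and modulus at least $(1+|W|)/2$. No cancellation occurs in the integral in (2), so on $G$

$$\frac{ZF(U)}{2s^{(0)}(\theta,0)}\le\Big|\int h_t\,F(\mathrm dt)\Big|\le|\varphi|+|W|+\mu^*.$$

Since $W^2\mathbf 1_G\le W^2e^{\theta W}$ is integrable, $ZF(U)\in L^2$. Take $q$ from (5) and put $r=1+q/2$. By Cauchy–Schwarz,

$$\mathbb E[Z^rF(U)]\le\big(\mathbb E[Z^2F(U)^2]\big)^{1/2}(\mathbb EZ^q)^{1/2}<\infty.\qquad∎$$

**Theorem 4.2 (Asymptotic normality).** Assume (H1), (H2) and $K<\infty$. Then

$$\sqrt n(\hat\theta_n-\theta^\dagger)=\frac1{J\sqrt n}\sum_{i=1}^n\varphi(\mathcal O_i)+o_p(1)\ \Rightarrow\ N(0,K/J^2).$$

*Proof.* We have $\mathbb E\varphi=\Psi(\theta^\dagger)=0$. Lemma 4.1, Proposition 3.2 and the central limit theorem give

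$$\sqrt n\,\Psi_n(\theta^\dagger)=\sqrt n\,\mathbb P_n\varphi+o_p(1)\Rightarrow N(0,K).\tag{8}$$

Fix $\theta_-<\theta^\dagger<\theta_+$ in $\Theta_{\max}$. The function $-\Psi_n''$ is the $F_n$-integral of the empirical tilted third central moment of $W$. On $[\theta_-,\theta_+]$, therefore, $|\Psi_n''|\le L_n$, where $L_n$ is eight times the sample version of (1) with $k=3$. By the law of large numbers, $L_n$ tends to a finite constant $L$. Taylor's formula gives

$$\big|\Psi_n(\theta^\dagger+\varepsilon)-\Psi_n(\theta^\dagger)-\varepsilon\Psi_n'(\theta^\dagger)\big|\le L_n\varepsilon^2\tag{9}$$

whenever $\theta^\dagger+\varepsilon\in[\theta_-,\theta_+]$.

For fixed small $\varepsilon>0$, (7) and (9) yield

$$\big|\Psi_n'(\theta^\dagger)-\Psi(\theta^\dagger+\varepsilon)/\varepsilon\big|\le L\varepsilon+o_p(1).$$

Letting $\varepsilon\downarrow0$ shows that $\Psi_n'(\theta^\dagger)\xrightarrow{p}-J$.

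Now take $\varepsilon=\hat\theta_n-\theta^\dagger$ in (9). By Theorem 3.3 this is $o_p(1)$, and $\Psi_n(\hat\theta_n)=0$ with probability tending to one. With probability tending to one, therefore,

$$\Psi_n(\theta^\dagger)=(\hat\theta_n-\theta^\dagger)\{J+o_p(1)\}.$$

Together with (8), this proves the theorem. ∎

Theorems 3.3 and 4.2 contain Akhmedov's Theorems 3.11 and 6.1. The proof of the main theorem is complete.

## 5. The exact Gaussian benchmark

### 5.1 The least-false coefficient

We first repeat Akhmedov's identification of the target. Let $W=A+\gamma U$, where $\gamma>0$ and $A$ is centred and independent of $(U,\Delta)$. Put

$$X_t=W-\gamma t=A+\gamma(U-t).$$

Since $\mathbb E(DA)=0$,

$$\Psi(\theta)=-\int\{\mu_\theta(t)-\gamma t\}\,F(\mathrm dt).$$

The integrand is the tilted risk-set mean of $X_t$. At $\theta=0$ it equals $\gamma\,\mathbb E(U-t\mid U\ge t)$, so $\Psi(0)\le0$.

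If $U$ is exponential, then $X_t$ given $U\ge t$ has the law of $W$. With $m(\theta)=\mathbb Ee^{\theta W}$ and $b=m'/m$, it follows that

$$\mu_\theta(t)=\gamma t+b(\theta),\qquad\Psi(\theta)=-F(\tau)\,b(\theta).$$

The limit in Theorem 3.3 is then free of the horizon, which is Akhmedov's Theorem 3.13.

For the rest of the section, let

$$A\sim N(0,\sigma_A^2),\qquad U\sim\mathrm{Exp}(\kappa),\qquad\Delta\sim\mathrm{Bernoulli}(p),\quad0<p\le1,$$

be independent. This is the law generated by independent exponential failure and censoring times, and $p=1$ means no censoring.

Divide $W$ by $\sigma_A$ and multiply time by $\kappa$. This multiplies $\theta$ by $\sigma_A$ and divides $J$ and $K$ by $\sigma_A^2$. In the calculations we may thus take $\sigma_A=\kappa=1$, with $\rho=\gamma/(\kappa\sigma_A)$ in place of $\gamma$. For $\theta<1/\rho$,

$$m(\theta)=\frac{e^{\theta^2/2}}{1-\theta\rho},\qquad b(\theta)=\theta+\frac\rho{1-\theta\rho}.$$

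Hence $\theta^\dagger=-z$, where $z\in(0,1)$ solves $\rho=z/(1-z^2)$, and $b'(\theta^\dagger)=1+z^2$. Moreover,

$$s^{(0)}(\theta,t)=m(\theta)e^{-(1-\theta\rho)t},\qquad g_t=\mathbf 1\{U\ge t\}\frac{e^{t+\theta X_t}}{m(\theta)},\qquad h_t=g_t\{X_t-b(\theta)\}.\tag{10}$$

We now display the horizon as a subscript. Since $F(\mathrm dt)=pe^{-t}\mathrm dt$ on $[0,\tau]$, formula (2) becomes

$$\varphi_{\tau,\theta}=D\{A-b(\theta)\}-\frac p{m(\theta)}\int_0^{U\wedge\tau}e^{\theta X_t}\{X_t-b(\theta)\}\,\mathrm dt.\tag{11}$$

Below, $\varphi$, $J$ and $K$ refer to $\tau=\infty$ and $\theta=\theta^\dagger$.

### 5.2 Bread and meat

The next statement contains Akhmedov's Theorems 6.4, 6.5 and 6.7.

**Theorem 5.1 (Exact variance).** In the Gaussian competing-exponential benchmark,

$$J=p\sigma_A^2(1+z^2),\qquad K=p\sigma_A^2\{1-p+p\,\mathcal K(z)\},$$

where

$$\mathcal K(z)=\frac{e^{z^2}(4z^6+4z^4+6z^2+2)}{(1+z^2)^3}-1>1+\frac74z^2.$$

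In particular, $K>J$ when $p=1$.

*Proof.* In the rescaled model, $J=p\,b'(\theta^\dagger)=p(1+z^2)$. Put $c=1+z\rho$, so that $\rho/c=z$ and $2c-1=c(1+z^2)$. Substituting $u=U-t$ in (11) gives

$$\varphi=\Delta A-pB,\qquad B=c\,e^{-zA-z^2/2}\int_0^Ue^{-(c-1)u}(A+\rho u)\,\mathrm du.$$

We use $\mathbb P(U>u)=e^{-u}$ and the Gaussian shift $\mathbb E[e^{-aA}f(A)]=e^{a^2/2}\,\mathbb Ef(A-a)$. They give

$$\mathbb E(B\mid A)=e^{-zA-z^2/2}(A+z),\qquad\mathbb E(AB)=\mathbb E[(A-z)A]=1.$$

Write the squared integral in $B^2$ as twice the integral over ordered pairs $u<u+w$. Applying the same two rules and integrating out $w$, we obtain

$$\begin{aligned}\mathbb EB^2&=2c^2e^{z^2}\int_0^\infty\!\!\int_0^\infty e^{-(2c-1)u-cw}\{1+(\rho u-2z)(\rho u+\rho w-2z)\}\,\mathrm dw\,\mathrm du\\&=2c\,e^{z^2}\int_0^\infty e^{-(2c-1)u}\{1+(\rho u-2z)(\rho u-z)\}\,\mathrm du\\&=\frac{2e^{z^2}}{1+z^2}\,(1+2y^2-3yz+2z^2),\qquad y=\frac\rho{2c-1}=\frac z{1+z^2}.\end{aligned}$$

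Over a common denominator, this is $\mathcal K(z)+1$. Therefore

$$K=p-2p^2\,\mathbb E(AB)+p^2\,\mathbb EB^2=p\{1-p+p\,\mathcal K(z)\}.$$

Finally, $e^{z^2}>1+z^2$ and

$$2y^2-3yz+2z^2=2\big(y-\tfrac34z\big)^2+\tfrac78z^2.$$

Hence $\mathbb EB^2>2+\tfrac74z^2$. ∎

### 5.3 Removing the horizon

Akhmedov's Corollary 6.2 states the following limit under three tail conditions that are left unproved. For Gaussian $A$, Lemma 3.1 makes them unnecessary.

**Theorem 5.2 (Full horizon).** In the Gaussian competing-exponential benchmark, the estimator $\hat\theta_{n,\infty}$ computed from all events satisfies

$$\sqrt n(\hat\theta_{n,\infty}-\theta^\dagger)\Rightarrow N(0,K/J^2),$$

with $J$ and $K$ as in Theorem 5.1.

*Proof.* Work in the rescaled model. Fix $x\in\mathbb R$ and put

$$\theta_n=\theta^\dagger+x/\sqrt n,\qquad\tau_n=\lceil\tfrac23\log n\rceil.$$

For large $n$ we have $\theta_n\in[-1,0]$. We use (3) at $(\theta_n,\tau_n)$. Constants $C$ do not depend on $n$ or $t$.

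*Step 1: events up to $\tau_n$.* By (10) and memorylessness,

$$\mathbb E(g_t^2+h_t^2)\le Ce^t,\qquad\mathbb E[D(g_U+|h_U|)]\le C\tau_n.$$

Thus Lemma 3.1 applies to $h_t$ and $1-g_t$, with $r=2$ and $V\le C\tau_n^2$.

For the denominator in (3), Chebyshev's inequality gives

$$\sum_{j=1}^{\tau_n}\mathbb P(\bar g_j<\tfrac12)\le\frac Cn\sum_{j=1}^{\tau_n}e^j\to0.$$

For $t\in[j-1,j]$, nesting of the risk sets and (10) give $\bar g_t\ge e^{-1-\rho}\bar g_j$. Hence $\sup_{t\le\tau_n}1/\bar g_t=O_p(1)$, and (3) yields

$$\Psi_{n,\tau_n}(\theta_n)=\mathbb P_n\varphi_{\tau_n,\theta_n}+O_p(\tau_n^2/n).$$

*Step 2: later events.* An empirical tilted mean lies within the range of the sample, and $W$ has exponentially decaying tails. Therefore

$$|\Psi_{n,\infty}(\theta_n)-\Psi_{n,\tau_n}(\theta_n)|\le2\max_i|W_i|\;\mathbb P_n\mathbf 1\{U>\tau_n\}=O_p(n^{-2/3}\log n).$$

*Step 3: the linear term.* By (11), $\varphi_{\tau_n,\theta_n}\to\varphi$ pointwise. These functions are dominated by $C(1+U)(1+|A|+U)e^{|A|}\in L^2$, so the convergence also holds in $L^2$. Their means satisfy

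$$\sqrt n\,\mathbb E\varphi_{\tau_n,\theta_n}=-\sqrt n\,p(1-e^{-\tau_n})\,b(\theta_n)\to-Jx,$$

and in particular $\mathbb E\varphi=0$. By Chebyshev's inequality and Steps 1 and 2,

$$\sqrt n\,\Psi_{n,\infty}(\theta_n)=\sqrt n\,\mathbb P_n\varphi-Jx+o_p(1).$$

*Step 4: inversion.* Taking large positive and negative $x$ shows that $\Psi_{n,\infty}$ changes sign with probability tending to one. It is then strictly decreasing, and $\hat\theta_{n,\infty}\le\theta_n$ exactly when $\Psi_{n,\infty}(\theta_n)\le0$. Since $K>0$, the central limit theorem gives

$$\mathbb P\{\sqrt n(\hat\theta_{n,\infty}-\theta^\dagger)\le x\}\to\Phi(Jx/\sqrt K).\qquad∎$$

## 6. Discussion

### What has been simplified

The proof of the main theorem uses no uniform law of large numbers for risk sets, no entropy bound, no weak convergence of processes, no functional delta method and no martingale central limit theorem. Their work is done by the identity (3) and three applications of (4). The only control needed simultaneously in time is the crude boundedness supplied by (1) and (6).

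Consistency and normality come from the same proposition at two exponents. The curvature needs no separate risk-set analysis, because its convergence follows from that of the score through (9).

### Scope and limitations

As in Akhmedov's theorem, the covariate is scalar and fixed in time, subjects are i.i.d., and ties follow Breslow's rule. The full-horizon result is proved only for the benchmark of Section 5. We do not revisit the geometry of the population root under grouping or administrative censoring, or the estimation of $K$.

Condition (C4) and the detailed proofs of Akhmedov's Theorems 6.1 and 6.4 are placed in supplementary material that we have not seen. Our comparison with those proofs rests on their description in the main text. The claim of full strength does not depend on the wording of (C4), because Theorem 4.2 uses only $K<\infty$ in its place.

## 7. Conclusion

The Cox score differs from an i.i.d. average by two terms, each built from a product of centred averages. On a finite horizon, one elementary moment inequality controls both. Under (H1) and (H2), this gives consistency for the least-false coefficient, and it gives asymptotic normality whenever the stated variance is finite.
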